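# A Sharp Converse to the Weiss–Weinstein Bound for Finite-State Tracking, and Its Relation to the Ziv–Zakai Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors for tracking a finite-state Markov chain can be chosen by minimizing the Weiss–Weinstein lower bound (WWLB) in place of the mean-squared error (MSE). A guarantee for this design requires a converse, that is, an upper bound on the MSE in terms of the WWLB. We prove one for the classical WWLB, optimized over all finite collections of test points and exponents. We assume a moment condition on likelihood ratios, which every finite family of nondegenerate Gaussian kernels satisfies.

For $n$ states coded as unit vectors, the optimized bound is at least $4(n-1)/n^2$ times the minimum error covariance matrix. Over general observation laws, this constant is best possible for every $n$. Under the same condition, for a continuous scalar parameter of finite variance, the optimized WWLB dominates the binary Ziv–Zakai bound without valley filling, strictly unless both equal the minimum MSE. It is also at least half of the valley-filled vector form of that bound, and can fall below that form.

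Many test points are necessary: in a binary Gaussian shift model, $o(\log(1/\mathrm{MSE}))$ of them yield twice the true error exponent. Finally, for Gaussian sensors, dynamic programming with an on-line WWLB gives a sensing strategy within a factor $n^2/(4(n-1))$ of optimal, for every chain, horizon and nonnegative sensing cost.

## I. Introduction

In active state tracking, a controller decides which measurements to take of a hidden Markov chain, and balances estimation error against the price of sensing. The minimum MSE (MMSE) seldom has a closed form, so sensors are often compared through a lower bound on it. For discrete states, the WWLB [2]–[4] is a natural choice. It needs no derivatives, and for Gaussian measurements its entries are explicit.

Zois and Mitra [1] designed a sensing strategy around this bound. In a small instance, they found that it nearly matched dynamic programming (DP), and they proposed on-line versions of the bound for future study. However, a sensor with a small lower bound need not have a small error. In this paper, we determine how far below the MMSE the WWLB can lie.

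Our setting differs from [1] in three ways:

i. The bound in [1] uses the exponent $1/2$ and one test point per slot. We allow arbitrary finite collections of test points and exponents, and we show that no fixed number is enough.

ii. In [1], states receive scalar labels for the purposes of the bound, and test points depend on the state. We keep the unit-vector representation, for which ordinary test points suffice.

iii. We measure the error of the exact conditional mean, whereas [1] uses a Kalman-like approximation.

Sequential forms of the WWLB were developed in [5]–[7]. The covariance inequality behind the bound becomes an equality if the estimation error itself is used as the test function [3]. Its interpretation as a projection is well known [8], [10]. Stronger bounds have been obtained by adding weights [9], or by letting the coefficients depend on the data [10]. Our question concerns the original test functions with constant coefficients. To our knowledge, no converse valid across observation models has been available for them.

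The main alternative to the WWLB is the Ziv–Zakai bound [11], [12], whose tightness is studied in [13]. The two bounds come from different arguments and are usually compared through examples [15], [16]. The closest analytical link we know is in Bell's thesis [14], where truncated likelihood ratios in the covariance inequality yield a single-point bound of Ziv–Zakai type. We show that the classical WWLB test functions generate these truncated ratios, and that a suitable integral of them recovers the whole scalar Ziv–Zakai integral.

Our contributions, under the moment condition of Assumption 1, are the following. Theorem 1 shows that for $n$ states the optimized WWLB is at least $4(n-1)/n^2$ times the MMSE matrix. It is thus exact for two states, and captures at least three quarters of the MMSE for the four states used in [1]. Theorem 2 shows that the constant is sharp over general observation laws. Theorem 3 compares the optimized WWLB with the binary Ziv–Zakai bounds. Theorem 4 identifies the number of test points needed for the correct error exponent in a binary Gaussian shift model. We then derive guarantees for sensing strategies. The proofs borrow Barker's acceptance rule [18], the argument of the Kantorovich inequality [19], and the auxiliary variable of slice sampling [20].

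Section II gives the model and recalls the WWLB. Section III describes the optimized bound, and Section IV states the main results. Section V applies them to sensing, and Section VI concludes. Proofs are collected in the Appendix.

**Notation.** Vectors and matrices are in boldface, and $\mathbf e_i$ is the $i$th unit vector. The positive semidefinite order is $\preceq$, and $\mathbf C^\dagger$ is the pseudoinverse of $\mathbf C$. For a real random variable $\psi$, we write $\|\psi\|^2=\mathbb E\psi^2$. The Lebesgue measure of $S\subset\mathbb R$ is $|S|$. Throughout, $n\ge2$ and
$$\alpha_n=\frac{4(n-1)}{n^2}.$$

## II. Problem Definition

### A. System Model

We use the model of [1]. The state $\mathbf x_k\in\{\mathbf e_1,\dots,\mathbf e_n\}$, $k\ge0$, is a Markov chain whose transition matrix $\mathbf P$ has $(j,i)$ entry $P_{j|i}$. A strategy $\gamma$ selects each control $\mathbf u_{k-1}$ from a finite set, as a measurable function of earlier measurements. Given $\mathbf x_k=\mathbf e_i$, $\mathbf u_{k-1}=\mathbf u$ and the past,
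$$\mathbf y_k\sim f(\cdot\,|\,\mathbf e_i,\mathbf u)=\mathcal N(\mathbf m_i^{\mathbf u},\mathbf Q_i^{\mathbf u}),\qquad \mathbf Q_i^{\mathbf u}\succ\mathbf 0. \tag{1}$$
The exact conditional distribution of $\mathbf x_k$ before $\mathbf y_k$ is received is denoted by $\mathbf p_{k|k-1}$.

### B. Review of the Weiss–Weinstein Bound

We treat discrete and continuous parameters together. Let $\Theta$ be a finite product of copies of $\mathbb R$ and $\mathbb Z$, with the corresponding product of Lebesgue and counting measures. Let $\boldsymbol\theta\in\Theta$ have a finite second moment. The data $z$ take values in a $\sigma$-finite measure space, and $p(\boldsymbol\theta,z)$ is the joint density. Put
$$\boldsymbol\epsilon=\boldsymbol\theta-\mathbb E[\boldsymbol\theta|z],\qquad \boldsymbol\Sigma=\mathbb E[\boldsymbol\epsilon\boldsymbol\epsilon^T].$$

For a test point $\mathbf h\in\Theta$ and an exponent $s\in(0,1)$, define
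$$L_{\mathbf h}=\frac{p(\boldsymbol\theta+\mathbf h,z)}{p(\boldsymbol\theta,z)},\qquad \psi_{\mathbf h,s}=L_{\mathbf h}^{s}-L_{-\mathbf h}^{1-s}.$$
The pair $(\mathbf h,s)$ is *admissible* if $\mathbb E L_{\mathbf h}^{2s}+\mathbb E L_{-\mathbf h}^{2-2s}<\infty$. Since $\mathbb EL_{\mathbf h}\le1$, this always holds for $s=1/2$.

Take admissible pairs $(\mathbf h_m,s_m)$, $m=1,\dots,M$, whose test functions are linearly independent. A test point may be repeated with different exponents, and we count test points with multiplicity. The WWLB [3] is
$$\boldsymbol\Sigma\succeq\mathbf H\mathbf G^{-1}\mathbf H^T,\qquad \mathbf H=[\mathbf h_1,\dots,\mathbf h_M],\qquad G_{lm}=\frac{\mathbb E[\psi_{\mathbf h_l,s_l}\psi_{\mathbf h_m,s_m}]}{\mathbb E L_{\mathbf h_l}^{s_l}\;\mathbb E L_{\mathbf h_m}^{s_m}}. \tag{2}$$
We always use this form. Some familiar simplifications of it fail when the support of the parameter is restricted [17].

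**Assumption 1.** For every $\mathbf h\in\Theta$, some pair $(\mathbf h,s)$ with $s\neq1/2$ is admissible.

A single slot of model (1) satisfies Assumption 1 for every prior. Indeed, for nondegenerate Gaussian densities $f_i,f_j$, the integral $\int f_j^{t}f_i^{1-t}$ is finite for all $t$ near $1$.

### C. Optimization Problem

Let $\boldsymbol\Sigma(\mathbf p,\mathbf u)$ be the MMSE matrix of a single slot with prior $\mathbf p$ and control $\mathbf u$. For sensing costs $c(\mathbf u)\ge0$, a weight $\lambda\in[0,1]$ and a finite horizon $K$, the cost to be minimized is
$$J(\gamma)=\mathbb E\sum_{k=1}^K\Big[(1-\lambda)\operatorname{tr}\boldsymbol\Sigma(\mathbf p_{k|k-1},\mathbf u_{k-1})+\lambda c(\mathbf u_{k-1})\Big]. \tag{3}$$
We want to know what is lost when a WWLB replaces $\boldsymbol\Sigma$ in (3).

## III. The Optimized Bound

Let $\mathcal H$ be the closed linear span, in $L^2$, of the admissible functions $\psi_{\mathbf h,s}$. We first show that $\mathcal H$ contains test functions built from general functions of a likelihood ratio.

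For a Borel function $\varphi:(0,\infty)\to\mathbb R$, define
$$\psi_{\mathbf h}[\varphi]=\varphi(L_{\mathbf h})-L_{-\mathbf h}\,\varphi(1/L_{-\mathbf h}). \tag{4}$$
Each term is taken to be zero when its likelihood ratio is zero. The choice $\varphi(t)=t^s$ gives $\psi_{\mathbf h,s}$. Define a measure on $(0,\infty)$ by
$$\nu_{\mathbf h}(dt)=(1+1/t)\Pr(L_{\mathbf h}\in dt).$$

**Lemma 1.** *If $\varphi\in L^2(\nu_{\mathbf h})$, then $\psi_{\mathbf h}[\varphi]$ is square integrable and*
$$\mathbb E\big[\psi_{\mathbf h}[\varphi]\,\big|\,z\big]=0,\qquad \mathbb E\big[\boldsymbol\epsilon\,\psi_{\mathbf h}[\varphi]\big]=-\mathbf h\,\mathbb E\varphi(L_{\mathbf h}). \tag{5}$$
*Under Assumption 1, also $\psi_{\mathbf h}[\varphi]\in\mathcal H$. The hypothesis on $\varphi$ holds whenever $|\varphi(t)|\le\sqrt t$.*

*Proof:* See Appendix A. ∎

By (5), $\mathbf v^T\mathbf H\mathbf G^{-1}\mathbf H^T\mathbf v$ is the squared norm of the projection of $\mathbf v^T\boldsymbol\epsilon$ onto the span of the $M$ test functions in (2). Let $\Pi$ be the orthogonal projection onto $\mathcal H$, applied componentwise. We define the *optimized WWLB* by
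$$\mathbf W^\star=\mathbb E\big[(\Pi\boldsymbol\epsilon)(\Pi\boldsymbol\epsilon)^T\big].$$
Every bound (2) is $\preceq\mathbf W^\star$, and $\mathbf W^\star\preceq\boldsymbol\Sigma$. Approximating the components of $\Pi\boldsymbol\epsilon$ by finite combinations of test functions shows that $\mathbf W^\star$ is a limit of bounds (2). It is therefore their least upper bound. For every $\mathbf v$ and every $\psi\in\mathcal H$,
$$\mathbf v^T\mathbf W^\star\mathbf v\ \ge\ \|\mathbf v^T\boldsymbol\epsilon\|^2-\|\mathbf v^T\boldsymbol\epsilon-\psi\|^2\ =\ 2\,\mathbb E[\mathbf v^T\boldsymbol\epsilon\,\psi]-\|\psi\|^2. \tag{6}$$

## IV. Main Results

### A. A Sharp Converse for Finite-State Systems

Let $\boldsymbol\theta=\mathbf x\in\{\mathbf e_1,\dots,\mathbf e_n\}\subset\mathbb Z^n$, with an arbitrary prior and observation law. Write $p_i(z)=p(\mathbf e_i,z)$.

For $i\ne j$, the test point $\mathbf e_j-\mathbf e_i$ moves $\mathbf e_i$ to $\mathbf e_j$, and moves every other state out of the support. With Barker's function $\varphi(t)=t/(1+t)$, the test function (4) becomes
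$$\psi_{ij}=\mathbf 1_{\{\mathbf x=\mathbf e_i\}}\frac{p_j}{p_i+p_j}-\mathbf 1_{\{\mathbf x=\mathbf e_j\}}\frac{p_i}{p_i+p_j},$$
where $0/0=0$. We combine these functions into the random vector
$$\boldsymbol\zeta=\sum_{i<j}(\mathbf e_i-\mathbf e_j)\psi_{ij}.$$
Projecting onto the span of its components gives the explicit bound
$$\mathbf W=\mathbf B\mathbf C^\dagger\mathbf B, \tag{7}$$
where
$$\mathbf B=\mathbb E[\boldsymbol\epsilon\boldsymbol\zeta^T]=\sum_{i<j}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T\int\frac{p_ip_j}{p_i+p_j}\,dz,$$
$$\mathbf C=\mathbb E[\boldsymbol\zeta\boldsymbol\zeta^T]=\sum_{i,j,l}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_l)^T\int\frac{p_ip_jp_l}{(p_i+p_j)(p_i+p_l)}\,dz.$$

The next lemma implies that one fixed multiple of $\boldsymbol\zeta$ approximates $\boldsymbol\epsilon$, whatever the posterior turns out to be.

**Lemma 2.** *Let $q$ be a strictly positive probability vector on $m\ge2$ points, and define*
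$$(T_qg)_i=\sum_j\frac{q_j}{q_i+q_j}(g_i-g_j).$$
*Then $T_q$ is self-adjoint on $L^2(q)$. It preserves the subspace of mean-zero functions, and its eigenvalues on that subspace lie in $[1,m-1]$.*

*Proof:* See Appendix B. ∎

**Theorem 1.** *Every $n$-state model satisfies $\alpha_n\boldsymbol\Sigma\preceq\mathbf W\preceq\boldsymbol\Sigma$. Under Assumption 1,*
$$\frac{4(n-1)}{n^2}\,\boldsymbol\Sigma\ \preceq\ \mathbf W\ \preceq\ \mathbf W^\star\ \preceq\ \boldsymbol\Sigma. \tag{8}$$

*Proof:* See Appendix B. ∎

The constant does not depend on the prior, the signal-to-noise ratio or the dimension of the data. Since (8) is a matrix inequality, it applies to every real function $\mathbf v^T\mathbf x$ of the state.

**Theorem 2.** *For every $n$ and $\eta>0$, there is an $n$-state model with finitely many observation values such that $\Sigma_{nn}>0$ and*
$$W^\star_{nn}\le(\alpha_n+\eta)\Sigma_{nn}.$$
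*There is also such a model with*
$$\operatorname{tr}\mathbf W^\star=\frac{8n}{(n+2)^2}\operatorname{tr}\boldsymbol\Sigma>0.$$

*Proof:* See Appendix C. ∎

Thus the constant in (8) is best possible, and the order $1/n$ is best possible even for the trace. These examples are not Gaussian, and particular Gaussian families may admit a larger constant.

**Remark 1.** For the kernels (1), the bound (7) requires $O(n^3)$ integrals of dimension at most two, whatever the dimension of $\mathbf y_k$. To see this, substitute
$$\frac{t}{1+t}=\int_{\mathbb R}\frac{t^{1/2+\mathrm i\omega}}{2\cosh\pi\omega}\,d\omega$$
into $\mathbf B$ and $\mathbf C$, with $t=p_j/p_i$ and $t=p_l/p_i$. The remaining integrals over the measurement are Gaussian integrals.

### B. Weiss–Weinstein versus Ziv–Zakai

We return to a general parameter and set
$$A(\mathbf h)=\iint\min\{p(\boldsymbol\theta,z),\,p(\boldsymbol\theta+\mathbf h,z)\}\,d\boldsymbol\theta\,dz.$$
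For $\Theta=\mathbb R$, the binary Ziv–Zakai bound on the MMSE is
$$Z=\frac12\int_0^\infty hA(h)\,dh.$$
Its valley-filled vector form [12], [13], a bound on $\mathbf v^T\boldsymbol\Sigma\mathbf v$ for $\mathbf v\ne\mathbf 0$, is
$$\overline Z(\mathbf v)=\frac12\int_0^\infty t\,\overline A(t)\,dt,\qquad \overline A(t)=\sup\{A(\mathbf h):\mathbf v^T\mathbf h\ge t\}.$$
We do not consider versions that use more than two hypotheses.

**Theorem 3.** *Suppose that Assumption 1 holds.*

*(a) If $\Theta=\mathbb R$, then $W^\star\ge Z$, and the inequality is strict unless $Z=\Sigma$.*

*(b) For every $\Theta$ and every $\mathbf v\neq\mathbf 0$,*
$$\mathbf v^T\mathbf W^\star\mathbf v\ge\tfrac12\overline Z(\mathbf v).$$

*(c) The factor $1/2$ in (b) cannot be replaced by $1$. In the other direction, $\mathbf v^T\mathbf W^\star\mathbf v/\overline Z(\mathbf v)$ is unbounded over models.*

*Proof:* See Appendix D. ∎

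In particular, under Assumption 1, the optimized WWLB is exact or asymptotically exact in every scalar problem in which $Z$ is.

### C. The Number of Test Points

The WWLB is commonly evaluated with a few test points and $s=1/2$. This can give the wrong error exponent, even though $\mathbf W^\star=\boldsymbol\Sigma$ for two states.

**Theorem 4.** *Consider two equally likely states with observation laws $\mathcal N(-d/2,1)$ and $\mathcal N(d/2,1)$, where $d>0$. Let $w_M(d)$ be the supremum of the trace of the bound (2) over at most $M$ test points with arbitrary exponents. For every $M\ge1$,*
$$w_M(d)\le4^M\exp\big(-d^2/4+8d\sqrt M\big). \tag{9}$$
*As $d\to\infty$, we have $\ln\operatorname{tr}\boldsymbol\Sigma\sim-d^2/8$ and, for $M=M(d)\ge1$,*
$$\frac{\ln w_M(d)}{\ln\operatorname{tr}\boldsymbol\Sigma}\longrightarrow\begin{cases}2,&M/d^2\to0,\\1,&M/d^2\to\infty.\end{cases}$$

*Proof:* See Appendix E. ∎

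## V. Sensing Strategies

### A. On-Line WWLB Strategy

Let $\mathbf W(\mathbf p,\mathbf u)$ be the bound (7) for a single slot with prior $\mathbf p$ and control $\mathbf u$. Evaluated at $\mathbf p_{k|k-1}$, it is an on-line bound of the kind proposed in [1]. Let $J_W$ be the cost (3) with $\mathbf W$ in place of $\boldsymbol\Sigma$.

**Corollary 1.** *In the model of Section II, every strategy satisfies $\alpha_nJ(\gamma)\le J_W(\gamma)\le J(\gamma)$. Hence any minimizer $\gamma_W$ of $J_W$ satisfies*
$$J(\gamma_W)\le\frac{n^2}{4(n-1)}\,\inf_\gamma J(\gamma).$$

*Proof:* See Appendix F. ∎

The factor is $1$ for two states, $9/8$ for three and $4/3$ for four. It does not depend on the chain or the horizon. Computing $\gamma_W$ still requires DP over beliefs, since only the current cost has been replaced.

### B. The Sequential WWLB

The sequential bounds of [1], [5]–[7] take the whole path $(\mathbf x_0,\dots,\mathbf x_k)$ as the parameter, and let each test point alter one slot. Code each slot by a unit vector, and optimize as in Section III over test points of this kind. Let $\mathbf W_k^{\rm seq}$ be the diagonal block of the resulting bound that corresponds to $\mathbf x_k$. Let
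$$\boldsymbol\Sigma_k=\mathbb E\,\boldsymbol\Sigma(\mathbf p_{k|k-1},\mathbf u_{k-1})$$
be the filtering MMSE matrix.

**Corollary 2.** *Suppose that all transition probabilities are positive, and let $\kappa=\max_{i,l,j}P_{j|i}/P_{j|l}$. For every strategy and every $k\ge1$,*
$$\frac{\alpha_n}{\kappa}\,\boldsymbol\Sigma_k\preceq\mathbf W_k^{\rm seq}\preceq\boldsymbol\Sigma_k.$$

*Proof:* See Appendix F. ∎

Some condition on the chain is needed here. If $\mathbf P=\mathbf I$, altering one slot always produces an impossible path, so $\mathbf W_k^{\rm seq}=\mathbf 0$.

### C. Strategies with Few Test Points

**Corollary 3.** *Fix $M$. Consider the rule that selects the control minimizing the trace of the best single-slot WWLB with at most $M$ test points. Its MSE can exceed the optimum by an arbitrarily large factor, even with two states and two equally priced scalar Gaussian sensors.*

*Proof:* See Appendix F. ∎

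## VI. Conclusions

Under a moment condition, the optimized WWLB determines the MMSE matrix of an $n$-state system up to the sharp factor $n^2/(4(n-1))$. This gives a performance guarantee for sensing strategies designed from an on-line form of the bound. Under the same condition, the optimized WWLB dominates the scalar binary Ziv–Zakai bound without valley filling, and is at least half of its valley-filled vector form. The finite-state converse fails for any fixed number of test points. The best constant in Theorem 1 for a single Gaussian sensor, and the best constant in Theorem 3(b), remain open.

## Appendix

### A. Proof of Lemma 1

Let $F(\boldsymbol\theta,z)=p(\boldsymbol\theta,z)\varphi(L_{\mathbf h})$ where $p(\boldsymbol\theta,z)p(\boldsymbol\theta+\mathbf h,z)>0$, and let $F=0$ elsewhere. Then
$$p(\boldsymbol\theta,z)\,\psi_{\mathbf h}[\varphi]=F(\boldsymbol\theta,z)-F(\boldsymbol\theta-\mathbf h,z). \tag{10}$$
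By translation invariance, the second moments of the two terms in (4) are
$$\mathbb E[\varphi(L_{\mathbf h})^2;\,L_{\mathbf h}>0]\qquad\text{and}\qquad\mathbb E[\varphi(L_{\mathbf h})^2/L_{\mathbf h};\,L_{\mathbf h}>0].$$
Their sum is $\int\varphi^2d\nu_{\mathbf h}$. Therefore
$$\|\psi_{\mathbf h}[\varphi]\|^2\le2\int\varphi^2d\nu_{\mathbf h}, \tag{11}$$
and $t^s\in L^2(\nu_{\mathbf h})$ exactly when $(\mathbf h,s)$ is admissible. In particular, $\sqrt t\in L^2(\nu_{\mathbf h})$.

By Cauchy–Schwarz, $F$ and $\boldsymbol\theta F$ are integrable. Integrating (10) over $\boldsymbol\theta$ gives the first identity in (5). Integrating it against $\boldsymbol\theta$ gives $\mathbb E[\boldsymbol\theta\,\psi_{\mathbf h}[\varphi]]=-\mathbf h\iint F$. Together, these give the second identity.

Now let $s_0\ne1/2$ be admissible for $\mathbf h$, and let $I$ be the open interval with endpoints $s_0$ and $1/2$. For complex $s$ with $\operatorname{Re}s\in I$, we have $|t^s|\le t^{1/2}+t^{s_0}$. Thus every real $s\in I$ is admissible.

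Suppose that $g\in L^2(\nu_{\mathbf h})$ is orthogonal to $t^s$ for all $s\in I$. By the same domination, $s\mapsto\int g(t)t^s\,d\nu_{\mathbf h}$ is analytic on the strip $\operatorname{Re}s\in I$. It vanishes on $I$, and hence on the whole strip. Fix $s_1\in I$. In the variable $\ln t$, the finite signed measure $g(t)t^{s_1}\nu_{\mathbf h}(dt)$ then has zero Fourier transform, so $g=0$.

The admissible powers therefore span a dense subspace of $L^2(\nu_{\mathbf h})$. By linearity and (11), $\psi_{\mathbf h}[\varphi]\in\mathcal H$. ∎

### B. Proofs of Lemma 2 and Theorem 1

We have
$$\langle g',T_qg\rangle_q=\sum_{i<j}\frac{q_iq_j}{q_i+q_j}(g'_i-g'_j)(g_i-g_j).$$
So $T_q$ is self-adjoint, and its range consists of mean-zero functions. Let $g$ have mean zero. Since $q_i+q_j\le1$,
$$\langle g,T_qg\rangle_q\ge\sum_{i<j}q_iq_j(g_i-g_j)^2=\langle g,g\rangle_q.$$
By Cauchy–Schwarz, $(g_i-g_j)^2\le(q_i^{-1}+q_j^{-1})(q_ig_i^2+q_jg_j^2)$. Hence
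$$\langle g,T_qg\rangle_q\le\sum_{i<j}(q_ig_i^2+q_jg_j^2)=(m-1)\langle g,g\rangle_q.$$
This proves Lemma 2.

For Theorem 1, fix $\mathbf v$ and condition on $z$. Let $q$ be the posterior restricted to its support, and put $g_i=v_i-\sum_jq_jv_j$. On the event $\{\mathbf x=\mathbf e_i\}$,
$$\mathbf v^T\boldsymbol\epsilon=g_i,\qquad \mathbf v^T\boldsymbol\zeta=(T_qg)_i.$$
Both vanish if the support is a single point. Otherwise, Lemma 2 shows that $\mathrm{Id}-\frac2nT_q$ has norm at most $1-\frac2n$ on mean-zero functions. Averaging over $z$ gives
$$\Big\|\mathbf v^T\boldsymbol\epsilon-\frac2n\mathbf v^T\boldsymbol\zeta\Big\|^2\le\Big(1-\frac2n\Big)^2\,\mathbf v^T\boldsymbol\Sigma\mathbf v.$$
The projection of $\mathbf v^T\boldsymbol\epsilon$ onto the span of the components of $\boldsymbol\zeta$ leaves a residual no larger than this. Consequently,
$$\mathbf v^T\boldsymbol\Sigma\mathbf v\ \ge\ \mathbf v^T\mathbf W\mathbf v\ \ge\ \Big[1-\Big(1-\frac2n\Big)^2\Big]\mathbf v^T\boldsymbol\Sigma\mathbf v=\alpha_n\,\mathbf v^T\boldsymbol\Sigma\mathbf v.$$
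Finally, $t/(1+t)\le\sqrt t$. Under Assumption 1, Lemma 1 therefore puts every $\psi_{ij}$ in $\mathcal H$, so $\mathbf W\preceq\mathbf W^\star$. ∎

### C. Proof of Theorem 2

Take a positive prior with $\pi_1=\dots=\pi_{n-1}$. With probability $\beta\in(0,1)$, independently of the state, the sensor reports a blank. Otherwise, it reports an unordered pair consisting of the true state and a uniformly chosen other state. Assumption 1 holds because the model is finite.

For $\mathbf h=\mathbf e_j-\mathbf e_i$, the only positive value of $L_{\mathbf h}$ is $\pi_j/\pi_i$. By (10), every $\psi_{\mathbf h,s}$ is then a multiple of $\psi_{ij}$. All other test points give the zero function. Thus $\mathcal H=\operatorname{span}\{\psi_{ij}\}$.

A permutation of the first $n-1$ labels, applied to both $\mathbf x$ and $z$, preserves the joint law, the space $\mathcal H$ and the variable $\epsilon_n$. So $\Pi\epsilon_n$ equals its average over these permutations. That average sends $\psi_{ij}$ to zero if $i,j<n$, and sends $\psi_{nj}$ to $\zeta_n/(n-1)$. Hence $\Pi\epsilon_n$ is a multiple of $\zeta_n$, and
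$$W^\star_{nn}=\frac{(\mathbb E[\epsilon_n\zeta_n])^2}{\mathbb E\zeta_n^2}.$$

When a pair is reported, $\zeta_n=\epsilon_n$. When a blank is reported, $\zeta_n$ equals $(1-\pi_n)/(\pi_1+\pi_n)$ in state $n$ and $-\pi_n/(\pi_1+\pi_n)$ in the other states. In that case $\zeta_n=\mu\epsilon_n$, where $\mu=1/(\pi_1+\pi_n)$.

Let $\tau$ be the fraction of $\Sigma_{nn}$ contributed by blanks. As $\beta$ varies, $\tau$ takes every value in $(0,1)$. Choosing $\tau=1/(1+\mu)$ gives
$$\frac{W^\star_{nn}}{\Sigma_{nn}}=\frac{(1-\tau+\tau\mu)^2}{1-\tau+\tau\mu^2}=\frac{4\mu}{(1+\mu)^2}.$$
As $\pi_n\to0$, we have $\mu\to n-1$, and the ratio tends to $\alpha_n$. For the uniform prior, $\mu=n/2$ and the ratio is $8n/(n+2)^2$. By symmetry, it is then the same for every diagonal entry. ∎

### D. Proof of Theorem 3

Apply Lemma 1 with $\varphi(t)=-\min\{1,t\}$. It shows that
$$\chi_{\mathbf h}=\min\{1,L_{-\mathbf h}\}-\min\{1,L_{\mathbf h}\}$$
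belongs to $\mathcal H$. Moreover,
$$\mathbb E[\boldsymbol\epsilon\chi_{\mathbf h}]=\mathbf hA(\mathbf h),\qquad|\chi_{\mathbf h}|\le1,\qquad\mathbb E|\chi_{\mathbf h}|\le2A(\mathbf h). \tag{12}$$

*Part (b).* Fix $\tau>0$, $\eta\in(0,1)$ and an integer $N$. For $k=1,\dots,N$, choose $\mathbf h_k$ with
$$\mathbf v^T\mathbf h_k\ge k\tau,\qquad A(\mathbf h_k)\ge(1-\eta)\overline A(k\tau).$$
Put
$$\chi=\frac\tau4\sum_{k=1}^N\chi_{\mathbf h_k},\qquad D=\frac{\tau^2}4\sum_{k=1}^Nk\,\overline A(k\tau).$$
By (12), $\mathbb E[\mathbf v^T\boldsymbol\epsilon\,\chi]\ge(1-\eta)D$ and $|\mathbb E[\chi_{\mathbf h_k}\chi_{\mathbf h_l}]|\le2\overline A(\tau\max\{k,l\})$. Therefore
$$\|\chi\|^2\le\frac{\tau^2}8\sum_{k=1}^N(2k-1)\overline A(k\tau)\le D.$$
Now (6) gives $\mathbf v^T\mathbf W^\star\mathbf v\ge(1-2\eta)D$. Let $\eta\to0$ and $N\to\infty$. Since $\overline A$ is nonincreasing,
$$\mathbf v^T\mathbf W^\star\mathbf v\ge\frac{\tau^2}4\sum_{k\ge1}k\,\overline A(k\tau)\ge\frac14\int_\tau^\infty(t-\tau)\overline A(t)\,dt.$$
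Letting $\tau\downarrow0$ proves (b). In particular, $Z\le\overline Z(1)<\infty$ when $\Theta=\mathbb R$.

*Part (a).* Given $(\theta,z)$, let $U$ be uniform on $(0,p(\theta,z))$, and put
$$S=S(z,U)=\{t:p(t,z)>U\}.$$
The triple $(\theta,z,U)$ has density $1$ on $\{0<u<p(\theta,z)\}$. So $0<|S|<\infty$ almost surely, and given $(z,U)$, the parameter $\theta$ is uniform on $S$. Define
$$r_-=|S\cap(-\infty,\theta)|,\qquad r_+=|S\cap(\theta,\infty)|,\qquad\rho=\frac{r_--r_+}2.$$
Given $(z,U)$, each of $r_\pm$ is uniform on $[0,|S|]$, and their sum is $|S|$. Thus $\mathbb E\rho^2=\mathbb E|S|^2/12$.

We have $\min\{1,L_h\}=\Pr(\theta+h\in S\,|\,\theta,z)$, so $A(h)=\Pr(\theta+h\in S)$. It follows that
$$Z=\frac12\,\mathbb E\int_{S\cap(\theta,\infty)}(t-\theta)\,dt\ \ge\ \frac14\,\mathbb Er_+^2=\frac{\mathbb E|S|^2}{12}=\|\rho\|^2. \tag{13}$$
The inequality holds because, among subsets of $(\theta,\infty)$ of measure $r_+$, the interval $(\theta,\theta+r_+)$ minimizes the integral. It is the only minimizer up to null sets.

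Consider
$$\chi=\frac12\int_0^\infty\chi_h\,dh=\mathbb E[\rho\,|\,\theta,z].$$
We have $\int_0^\infty|\chi_h|\,dh\le\mathbb E[\,|S|\mid\theta,z]$, which is square integrable by (13). So Fubini's theorem applies to $\mathbb E[w\chi]$ for every square-integrable $w(\theta,z)$. Taking $w\perp\mathcal H$ shows that $\chi\in\mathcal H$. Taking $w=\epsilon$ and using (12) gives $\mathbb E[\epsilon\chi]=Z$. By (6), Jensen's inequality and (13),
$$W^\star\ge2Z-\|\chi\|^2\ge2Z-\|\rho\|^2\ge Z. \tag{14}$$

Suppose that $W^\star=Z$. Then equality holds in (13), so $S$ is almost surely an interval up to a null set. Hence $\rho=\theta-m(z,U)$, where $m(z,U)$ is the midpoint of that interval.

Equality in (14) also forces $\rho=\chi$ almost surely. For almost every $(z,u)$, the function $\theta-\chi(\theta,z)$ therefore equals $m(z,u)$ almost everywhere on $S(z,u)$. For fixed $z$, these sets are nested, so any two of positive measure give the same value of $m$. Thus $\rho=\theta-m(z)$. Since $\mathbb E[\rho|z]=0$, we obtain $\rho=\epsilon$ and $\Sigma=\|\rho\|^2=Z$.

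*Part (c).* Let $\Theta=\mathbb R\times\mathbb Z$, $\boldsymbol\theta=(\theta_1,r)$ and $\mathbf v=(1,0)^T$. The observation is $z=(j,\sigma)\in\{1,2,3\}\times\{-1,1\}$. Fix an even integer $N$, and use the following parameters.

| $j$ | length $\ell_j$ | offset $\Delta_j$ | values of $g_j$ |
|---|---|---|---|
| 1 | 4 | 2 | $-1,-1,-1,-1$ |
| 2 | 5 | 1 | $1,1,3,1,1$ |
| 3 | 3 | 1 | $-1,1,-1$ |

Here $g_j$ is the even step function on $[-\ell_j/2,\ell_j/2]$ with the listed values on consecutive unit intervals. Put $t=\theta_1-\sigma(-1)^r\Delta_j/2$. Let the joint density equal $1/(24N)$ when $1\le r\le N$ and $|t|\le\ell_j/2$, and zero otherwise.

All likelihood ratios are $0$ or $1$. So Assumption 1 holds, and $\mathcal H$ is the closed span of the $\chi_{\mathbf h}$. Also, $\mathbb E[\theta_1|z]=0$ and
$$\Sigma_{11}=\frac1{12}\sum_j\ell_j\Big(\frac{\ell_j^2}{12}+\frac{\Delta_j^2}4\Big)=2.$$

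For $h\ge0$, computing lengths of intervals gives
$$\Pr(|\theta_1|>h/2)=\frac1{24}\sum_j\big[(\ell_j+\Delta_j-h)^++(\ell_j-\Delta_j-h)^+\big],$$
$$A(h,0)=\frac1{12}\sum_j(\ell_j-h)^+,$$
$$A(h,1)=\frac{1-1/N}{24}\sum_j\big[(\ell_j-|h-\Delta_j|)^++(\ell_j-\Delta_j-h)^+\big].$$
We have $\Delta_j\le2\le\ell_j-\Delta_j$ for every $j$. Hence $A(h,0)=\Pr(|\theta_1|>h/2)$ for $h\le2$, and $A(h,1)=(1-1/N)\Pr(|\theta_1|>h/2)$ for $h\ge2$. Integrating against $h/2$ gives
$$\overline Z(\mathbf v)\ge2(1-1/N). \tag{15}$$

We next show that $w=\sigma(-1)^rg_j(t)$ is orthogonal to $\mathcal H$. For $\mathbf h=(h,m)$,
$$\mathbb E[w\chi_{\mathbf h}]=\iint\min\{p(\boldsymbol\theta,z),p(\boldsymbol\theta+\mathbf h,z)\}\,\big[w(\boldsymbol\theta+\mathbf h,z)-w(\boldsymbol\theta,z)\big]\,d\boldsymbol\theta\,dz.$$
If $m$ is even, this vanishes because each $g_j$ is even.

Let $I_j(a)$ be the integral of $g_j$ over the initial segment of its domain of length $(\ell_j-|a|)^+$. If $m$ is odd, summing over both values of $\sigma$ shows that $\mathbb E[w\chi_{\mathbf h}]$ is a multiple of
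$$\sum_j\big[I_j(h-\Delta_j)-I_j(h+\Delta_j)\big]. \tag{16}$$
With $\Lambda(a)=(4-|a|)^+$, we have
$$I_1(a)=-\Lambda(a),\qquad I_2(a)+I_3(a)=\Lambda(a-1)+\Lambda(a+1).$$
For the second identity, both sides are even, are linear between integers, and vanish for $|a|\ge5$. At $a=0,\dots,5$, both take the values $6,6,4,2,1,0$. Substituting these identities shows that (16) is zero.

Finally,
$$\mathbb E[w\theta_1]=\frac1{24}\sum_j\Delta_jI_j(0)=-\frac1{12},\qquad\|w\|^2=\frac53.$$
Since $w\perp\mathcal H$,
$$W^\star_{11}\le\Sigma_{11}-\frac{(\mathbb E[w\theta_1])^2}{\|w\|^2}=2-\frac1{240}.$$
By (15), $W^\star_{11}<\overline Z(\mathbf v)$ whenever $N>480$.

For the other direction, let $\mathbf x$ be uniform on an even number $n$ of states, with no data. Let $\mathbf v$ be the indicator vector of half of the states. Then $\boldsymbol\zeta=\frac n2\boldsymbol\epsilon$, so $\mathbf v^T\mathbf W^\star\mathbf v=\mathbf v^T\boldsymbol\Sigma\mathbf v=1/4$. On the other hand, $\overline A(t)=1/n$ for $0<t\le1$, and $\overline A(t)=0$ for $t>1$. Hence $\overline Z(\mathbf v)=1/(4n)$. ∎

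### E. Proof of Theorem 4

Let $\xi$ be a standard normal variable. The quantity $\operatorname{tr}\boldsymbol\Sigma=2\int p_1p_2/(p_1+p_2)$ lies between $\int\min\{p_1,p_2\}=\Pr(\xi>d/2)$ and twice this value. So $\ln\operatorname{tr}\boldsymbol\Sigma\sim-d^2/8$.

Only the test points $\pm(\mathbf e_2-\mathbf e_1)$ give nonzero test functions, and $\psi_{-\mathbf h,1-s}=-\psi_{\mathbf h,s}$. Since $p_2/p_1=e^{dy}$, a combination of $M$ test functions has the form
$$\psi=g(y)\Big(\mathbf 1_{\{\mathbf x=\mathbf e_1\}}\sqrt{p_2/p_1}-\mathbf 1_{\{\mathbf x=\mathbf e_2\}}\sqrt{p_1/p_2}\Big),\qquad g(y)=\sum_{m=1}^Mb_me^{t_my},$$
where $t_m=(s_m-\frac12)d$. We have $\mathbb E[\epsilon_1\psi]=\int g\sqrt{p_1p_2}$, $\|\psi\|^2=\int g^2(p_1+p_2)$ and $\epsilon_2=-\epsilon_1$. Therefore
$$w_M(d)=e^{-d^2/4}\sup_g\frac{(\mathbb Eg(\xi))^2}{\mathbb Eg(\xi-d/2)^2+\mathbb Eg(\xi+d/2)^2}. \tag{17}$$
Put $R(\mu)=\mathbb Eg(\mu+\xi)$. Let $\mathrm{He}_r$ denote the Hermite polynomials with $\mathbb E\,\mathrm{He}_r(\xi)^2=r!$. Then
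$$R^{(r)}(\mu)=\mathbb E[g(\mu+\xi)\mathrm{He}_r(\xi)]. \tag{18}$$

*Upper bound.* Normalize the denominator in (17) to $1$. By (18),
$$|R^{(r)}(\pm d/2)|\le\sqrt{r!}\le M^{r/2},\qquad r\le M.$$
Order the $t_m$ in three consecutive groups: those in $[-\sqrt M,0]$, those in $(0,\sqrt M]$, and the rest. Define $R_0=R$ and $R_m=R_{m-1}'-t_mR_{m-1}$. Since $R$ is a combination of the functions $e^{t_m\mu}$, we have $R_M=0$. Also,
$$|R_m(\pm d/2)|\le\prod_{l\le m}(\sqrt M+|t_l|). \tag{19}$$

Let $a_m=-d/2$ if $t_m\le0$, and $a_m=d/2$ otherwise. On $[-d/2,d/2]$, define
$$E_m(\mu)=e^{t_m(\mu-a_m)},\qquad (V_mw)(\mu)=\int_{a_m}^\mu e^{t_m(\mu-\tau)}w(\tau)\,d\tau.$$
All exponentials here are at most $1$. Solving the differential equation for $R_{m-1}$ gives $R_{m-1}=R_{m-1}(a_m)E_m+V_mR_m$. Iterating,
$$R=\sum_{m=0}^{M-1}R_m(a_{m+1})\,V_1\cdots V_mE_{m+1}. \tag{20}$$

In the supremum norm, $V_l$ has norm at most $1/|t_l|$. A product of $r$ consecutive operators with the same endpoint $a_l$ has norm at most $d^r/r!$. Suppose that the indices $1,\dots,m$ include $r_1,r_2,r_3$ members of the three groups. By (19), the corresponding term of (20) has norm at most
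$$\frac{(2d\sqrt M)^{r_1}}{r_1!}\,\frac{(2d\sqrt M)^{r_2}}{r_2!}\,2^{r_3}\le2^me^{4d\sqrt M}.$$
Thus $|R(0)|\le2^Me^{4d\sqrt M}$, which proves (9). Taking $g=1$ in (17) gives $w_M(d)\ge\frac12e^{-d^2/4}$. Together, these bounds give the limit $2$ when $M/d^2\to0$.

*Lower bound.* Any polynomial of degree less than $M$ may be used in (17). Indeed, replacing $y$ by $(e^{\tau y}-1)/\tau$ turns it into a permitted exponential sum for small $\tau>0$. The expectations converge as $\tau\to0$.

Fix $a>0$, and put $g(y)=e^{-ay^2}$ and $\beta=2a/(1+2a)$. For this function,
$$R(\mu)=(1+2a)^{-1/2}e^{-\beta\mu^2/2},\qquad\mathbb Eg(\xi\pm d/2)^2\le e^{-ad^2/(2+8a)}.$$
Expand $g=\sum_kc_k\mathrm{He}_k/\sqrt{k!}$. By (18), the odd coefficients vanish and
$$|c_{2j}|\le\beta^j\,2^{-j}\binom{2j}{j}^{1/2}\le\beta^j.$$
The identity $\mathrm{He}_k(\xi+\mu)=\sum_r\binom kr\mu^r\mathrm{He}_{k-r}(\xi)$ gives
$$\frac{\mathbb E\,\mathrm{He}_k(\xi\pm d/2)^2}{k!}=\sum_{r=0}^k\binom kr\frac{(d/2)^{2r}}{r!}\le e^{d\sqrt k}.$$

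Let $g_M$ consist of the terms of degree less than $M$. In $L^2(\mathcal N(\pm d/2,1))$, the norm of $g-g_M$ is at most
$$\sum_{k\ge M}\beta^{k/2}e^{d\sqrt k/2}.$$
If $M/d^2\to\infty$, this is eventually at most $\sum_{k\ge M}\beta^{k/4}=o(e^{-d^2})$. Moreover, $\mathbb Eg_M(\xi)=(1+2a)^{-1/2}$. Substituting $g_M$ in (17) yields
$$\liminf_{d\to\infty}\frac{\ln w_M(d)}{d^2}\ge-\frac14+\frac a{2+8a}.$$
The right side tends to $-1/8$ as $a\to\infty$. Since $w_M(d)\le\operatorname{tr}\boldsymbol\Sigma$, the limit $1$ follows. ∎

### F. Proofs of Corollaries 1–3

*Corollary 1.* The matrices $\mathbf B$ and $\mathbf C$ are continuous in the prior, so $\mathbf W(\mathbf p,\mathbf u)$ is Borel and $J_W$ is well defined. Apply Theorem 1 to each term of (3), and use $\alpha_n\le1$ and $c\ge0$. This gives $\alpha_nJ\le J_W\le J$. For every $\gamma$, it follows that
$$\alpha_nJ(\gamma_W)\le J_W(\gamma_W)\le J_W(\gamma)\le J(\gamma).$$

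*Corollary 2.* The upper bound holds because projection cannot increase a norm. For the lower bound, keep only the test points that alter slot $k$. Their test functions are exactly those of the $n$-state problem with parameter $\mathbf x_k$ and enlarged data
$$z'=(\mathbf x_0,\dots,\mathbf x_{k-1},\mathbf y_0,\dots,\mathbf y_k).$$
They are orthogonal to square-integrable functions of $z'$. So the estimation errors of the two problems have the same projection onto their span.

Given the states and measurements before slot $k$, the enlarged problem is one of finitely many Gaussian single-slot models. It therefore satisfies Assumption 1, and Theorem 1 gives
$$\mathbf W_k^{\rm seq}\succeq\alpha_n\,\mathbb E\,\boldsymbol\Sigma(\mathbf P\mathbf x_{k-1},\mathbf u_{k-1}).$$
Next,
$$\mathbf v^T\boldsymbol\Sigma(\mathbf p,\mathbf u)\mathbf v=\inf_g\sum_ip_i\int(v_i-g(\mathbf y))^2f(\mathbf y|\mathbf e_i,\mathbf u)\,d\mathbf y.$$
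The right side is nondecreasing in each $p_i$ and homogeneous of degree one in $\mathbf p$. The vector $\mathbf p_{k|k-1}$ is a mixture of the columns of $\mathbf P$, so $\mathbf p_{k|k-1}\le\kappa\mathbf P\mathbf x_{k-1}$ entrywise. Hence
$$\boldsymbol\Sigma(\mathbf p_{k|k-1},\mathbf u_{k-1})\preceq\kappa\,\boldsymbol\Sigma(\mathbf P\mathbf x_{k-1},\mathbf u_{k-1}).$$
Taking expectations proves the claim.

*Corollary 3.* Let every transition probability be $1/2$, so that the predicted belief is always uniform. Let the first sensor be that of Theorem 4. Let the second have observation laws $\mathcal N(0,1)$ and $\mathcal N(0,\sigma^2)$, where $\sigma=e^{-d^2/5}$.

For the second sensor, one test point with $s=1/2$ gives a bound with trace
$$2\Big(\int\sqrt{p_1p_2}\Big)^2=\frac{\sigma}{1+\sigma^2}.$$
By (9), this exceeds $w_M(d)$ for large $d$. The rule therefore selects the first sensor, whose MSE is $e^{-(1+o(1))d^2/8}$.

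The MSE of the second sensor is at most twice the error probability of the test that declares state $2$ when $|y|\le d\sigma$. It is thus at most
$$d\sigma+e^{-d^2/2}=e^{-(1+o(1))d^2/5}.$$
The ratio of the two MSEs tends to infinity with $d$. ∎
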